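# A short proof of the finite-time error bound for dynamic pricing via simultaneous price perturbation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dynamic pricing with demand learning; Simultaneous perturbation stochastic approximation (SPSA); Mean-squared error; Regret

**Abstract.** We give a short proof of the main theorem of Yang, Zhang, Hu, and Hu (2024), which bounds the mean-squared error (MSE) of the SPSA pricing policy for general tuning sequences. The proof compares the MSE with one sequence that combines the bias and the variance of the gradient estimate. The ratio of the two, rounded up to one when it is smaller, is eventually nonincreasing. Both cases of the theorem follow at once, at every stage and with explicit constants. The $O(\sqrt T)$ regret bound follows for a wider range of step sizes than was originally stated.

## 1. Introduction

A seller who does not know the demand for its products must learn it from the prices it posts. The SPSA pricing policy of Yang et al. (2024) does so with two price experiments per update, however many products there are. Its guarantees rest on their Theorem 1. With step sizes $a_n$ and perturbation sizes $c_n$, the theorem says that the MSE of the price estimate is of order $a_n/c_n^2$ when variance dominates, and of order $c_n^2$ when bias dominates.

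Bounds of this kind are usually proved by deriving a recursion for the MSE and then solving it. The recursion has additive error terms, contains the square root of the MSE, and need not contract in the early stages. Each of these features costs an argument.

This note avoids those arguments. Let $e_n^2$ be the MSE, and let $w_n$ be a suitable positive combination of $a_n/c_n^2$ and $c_n^2$. The triangle inequality and Pythagoras' theorem give

$$
e_{n+1}^2\le q(a_n)\max\{e_n^2,w_n\}
$$

for an explicit function $q$ and for steps of any size. There is no additive term. For small steps, $q(a_n)$ contracts faster than $w_n$ can decrease. Hence $\max\{1,e_{n+1}^2/w_n\}$ is eventually nonincreasing, and so it is bounded.

The contributions are as follows.

- We prove the theorem under its original hypotheses, including the full range $C<2K$ and arbitrarily large initial steps. No lemma from the stochastic approximation literature is used.
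- We obtain one bound that contains both cases of the theorem, so the assumption separating them can be dropped.
- We recover the regret bounds and clarify when the constants are polynomial in the number of products.

Section 2 compares the argument with earlier ones. Section 3 recalls the model and the policy, and Section 4 states the results. Section 5 treats projection and dimension dependence, and Section 6 concludes. The entire proof of the main theorem is Appendix A. Appendices B and C derive the regret bounds.

## 2. Related literature

The closest earlier work is that of Broadie, Cicek, and Zeevi (2011). They introduced the conditions on the tuning sequences used below and proved the two-case bound for the Kiefer–Wolfowitz algorithm by induction. Hong, Li, and Luo (2020) analyzed that algorithm for multi-product pricing and converted MSE bounds into regret bounds. Yang et al. (2024) describe their proof as an adaptation of that of Broadie et al. It appears in an online supplement that we have not consulted. The comparison below relies on their description and on our recollection of the argument of Broadie et al.

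A second route uses Young's inequality to absorb the bias, which leaves a linear recursion with an additive term. That recursion is then solved by induction, by unrolling, or by the lemma of Chung (1954). Jiang, Li, Milzarek, and Qiu (2024) extend the lemma to general step sizes. Ajalloeian and Stich (2020) use a linear recursion to find the bias–variance error floor at constant step size. The recent treatments of contractive stochastic approximation by Chen and Maguluri (2026) and Chandak (2026) also solve linear recursions, and they assume a small initial step. The table shows what each route requires for the present theorem.

| Task | Two-case induction | Linear recursion | This note |
|---|---|---|---|
| Handle the bias | Carry a square-root term through the induction | Expand the square and apply Young's inequality | Triangle inequality |
| Handle large early steps | Separate preliminary bound | Exclude them or bound them separately | Same inequality at every stage |
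| Obtain the rate | Find a constant that closes the induction, in each case | Solve an inhomogeneous recursion | An eventually nonincreasing sequence is bounded above |

The ingredients have precedents. The identity $\mathsf E[\boldsymbol\Delta^{-1}\boldsymbol\Delta^{\mathrm T}]=I$ and the separation of bias from noise underlie the analysis of Spall (1992). Estimates in root mean square are a known device; see Dalalyan and Karagulyan (2019) for Langevin algorithms with inexact gradients, and Hu and Fu (2024) for related finite-time bounds covering SPSA. Taking the maximum of a contracted error and a tolerance goes back to Dvoretzky (1956), where the noise is added outside the maximum. Similar maxima are common in the theory of input-to-state stability. What we add is the arrangement: bias and noise both go inside one maximum, which leaves a purely multiplicative recursion.

## 3. SPSA pricing policy

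### 3.1. Basic model

A seller offers $d$ products over $T$ periods. Posting $\mathbf p\in\mathbb R^d$ yields a random revenue $F(\mathbf p)$. Its conditional mean, given the past and the posted price, is $f(\mathbf p)$ for an unknown function $f$. A policy $\Psi$ that posts $\tilde{\mathbf p}_1,\dots,\tilde{\mathbf p}_T$ has regret

$$
R(T,\Psi)=\sum_{t=1}^T\mathsf E\big[f^*-f(\tilde{\mathbf p}_t)\big],\qquad f^*=\sup_{\mathbf p}f(\mathbf p).
$$

### 3.2. Algorithm description

The policy $\Psi^{\mathrm{SPSA}}$ runs in stages of two periods each.

**Step 0: Initialization.** Fix $\mathbf p_1\in\mathbb R^d$ and positive sequences $\{a_n\}$ and $\{c_n\}$.

**Step 1: Price experimentation.** At stage $n$, draw a random vector $\boldsymbol\Delta_n$. Post the two prices $\mathbf p_n\pm c_n\boldsymbol\Delta_n$ and record the revenues $F_n^\pm$.

**Step 2: Price updating.** Writing $\boldsymbol\Delta_n^{-1}$ for the vector of reciprocals, set

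$$
\mathbf p_{n+1}=\mathbf p_n+a_n\frac{F_n^+-F_n^-}{2c_n}\boldsymbol\Delta_n^{-1},\tag{1}
$$

and return to Step 1.

In this model the observation noise

$$
\eta_n=F_n^+-F_n^--\big[f(\mathbf p_n+c_n\boldsymbol\Delta_n)-f(\mathbf p_n-c_n\boldsymbol\Delta_n)\big]
$$

satisfies $\mathsf E[\eta_n\mid\mathbf p_n,\boldsymbol\Delta_n]=0$.

## 4. Finite-time regret analysis

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest absolute row sum of a matrix. For a random vector $X$, let $\|X\|_{L^2}=(\mathsf E\|X\|^2)^{1/2}$. The hypotheses are those of Yang et al. (2024).

**Assumptions.**

**A1.** The function $f$ is twice differentiable, with unique maximizer $\mathbf p^*$. There are positive constants $K,L_1,L_2$, with $K<L:=\max\{L_1,L_2\}$, such that:

- (a) $(\mathbf p-\mathbf p^*)^{\mathrm T}\nabla f(\mathbf p)\le-K\|\mathbf p-\mathbf p^*\|^2$ for all $\mathbf p$;
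- (b) $\|\nabla f(\mathbf p)\|\le L_1\|\mathbf p-\mathbf p^*\|$ for all $\mathbf p$;
- (c) for $0<|t|<1$, almost surely, $\sup_n\|\nabla^2f(\mathbf p_n+tc_n\boldsymbol\Delta_n)\|_\infty\le L_2$.

**A2.** For some $\sigma>0$ and all $n$, $\mathsf E[\eta_n^2\mid\mathbf p_n,\boldsymbol\Delta_n]\le\sigma^2$ almost surely.

**A3.** The vectors $\boldsymbol\Delta_n$ are i.i.d., and $\boldsymbol\Delta_n$ is independent of $\mathbf p_1,\dots,\mathbf p_n$. Its components are independent, have mean zero, and have integrable reciprocals. For some $B_1,B_2\ge1$, we have $\|\boldsymbol\Delta_n\|^2\le B_1$ and $\|\boldsymbol\Delta_n^{-1}\|_{L^2}\le B_2$.

**A4.** The tuning sequences are bounded, and there are $C,\tau_1,\tau_2>0$ such that:

- (a) $a_n/c_n^2\le(1+Ca_{n+1})\,a_{n+1}/c_{n+1}^2$ for all $n$;
- (b) $c_n^2\le(1+Ca_{n+1})\,c_{n+1}^2$ for all $n$;
- (c) $a_n\to0$;
- (d) either $c_n^4/a_n\le\tau_1$ for all $n$, or $c_n^4/a_n\ge\tau_2$ for all $n$.

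Put $e_n=\|\mathbf p_n-\mathbf p^*\|_{L^2}$. Given $C<2K$, let $\varepsilon=(2K-C)/4$ and define

$$
w_n=\kappa_1\frac{a_n}{c_n^2}+\kappa_2c_n^2,\qquad
\kappa_1=\frac{\sigma^2B_2^2}{4\varepsilon},\qquad
\kappa_2=\Big(\frac{L_2B_1B_2}{2\varepsilon}\Big)^2.\tag{2}
$$

**Theorem 1.** *Suppose that A1–A3 and A4(a)–(c) hold with $C<2K$. There is a finite constant $M$, given in (A.4), such that*

$$
\mathsf E\|\mathbf p_{n+1}-\mathbf p^*\|^2\le Mw_n\qquad\text{for all }n\ge1.\tag{3}
$$

*In particular, with $C_1=M(\kappa_1+\kappa_2\tau_1)$ and $C_2=M(\kappa_1/\tau_2+\kappa_2)$,*

$$
\mathsf E\|\mathbf p_{n+1}-\mathbf p^*\|^2\le
\begin{cases}
C_1a_n/c_n^2&\text{if }c_n^4/a_n\le\tau_1,\\
C_2c_n^2&\text{if }c_n^4/a_n\ge\tau_2.
\end{cases}\tag{4}
$$

*The same conclusions hold if A4(a) and A4(b) are assumed only for large $n$.*

The proof is in Appendix A. Inequality (4) is Theorem 1 of Yang et al. (2024), who also remark that A4 is needed only for large $n$.

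Summing the losses over the stages, as in Hong et al. (2020), gives the regret.

**Proposition 1.** *Under the hypotheses of Theorem 1, for all $T\ge1$,*

$$
R(T,\Psi^{\mathrm{SPSA}})\le L_1e_1^2+L_1\sum_{n=1}^{\lceil T/2\rceil}\big(Mw_n+B_1c_n^2\big).
$$

The proof is in Appendix B. The summand is $O(a_n/c_n^2)$ in the first case of A4(d) and $O(c_n^2)$ in the second. This recovers Proposition 1 of Yang et al.

**Corollary 1.** *Suppose that A1–A3 hold. Take $a_n=\alpha/n$ and $c_n=\gamma n^{-1/4}$, where $\alpha>1/(4K)$ and $\gamma>0$, and fix any $C\in(1/(2\alpha),2K)$. Then, for all $T\ge1$,*

$$
R(T,\Psi^{\mathrm{SPSA}})\le2L_1\big(Mw_1+B_1\gamma^2\big)\sqrt T+L_1e_1^2.
$$

The proof is in Appendix C.

**Remark 1.** Yang et al. state their corollary for $\alpha>(\sqrt2-1)/K$. The smaller threshold $1/(4K)$ is the one familiar from Chung's lemma.

**Remark 2.** The proof does not use independence of $F_n^+$ and $F_n^-$. It therefore covers the policy with common random numbers.

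## 5. Extensions

### 5.1. Projected prices

Suppose that each update is projected onto a closed convex set containing $\mathbf p^*$. As Yang et al. observe, projection cannot increase the distance to $\mathbf p^*$. The equality in (A.2) becomes an inequality in the required direction, so all three results remain valid.

### 5.2. Dependence on the dimension

We use the notation of Appendix A and assume A4(a) and A4(b) for all $n$. The square root in the definition of $q$ is at most $1+\lambda a$, so

$$
q(a)\le1-(C+\varepsilon)a+(\lambda+\varepsilon)^2a^2.
$$

Thus the $n$th factor of the product in (A.4) equals one whenever

$$
a_n\le\bar a:=\varepsilon/(\lambda+\varepsilon)^2.
$$

For Rademacher perturbations, take $B_1=B_2^2=d$. With $K,L_1,L_2,\sigma,C$ fixed, we have $\kappa_1=O(d)$, $\kappa_2=O(d^3)$ and $1/\bar a=O(d^2)$. The dimension then enters the bound polynomially in two situations.

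- If every $a_n\le\bar a$, then $M=\max\{1,e_1^2/w_1\}$.
- Suppose that the updates are projected onto a set of diameter $D$ and the tuning sequences are those of Corollary 1. Then $u_n$ is nonincreasing from $N=\lceil\alpha/\bar a\rceil$ onward, and $e_{n+1}\le D$ for all $n\ge1$. Hence (3) holds with $M=\max\{1,D^2\sqrt N/w_1\}$.

Yang et al. comment after their theorem that its constants depend polynomially on $d$. Some restriction is needed for this to hold, whichever proof is used.

To see why, take $f(\mathbf p)=\mathbf p^{\mathrm T}\mathbf p^*-\|\mathbf p\|^2/2$, Rademacher perturbations, and any noise satisfying A2. Let $e_1=1$, $a_n=1/n$ and $c_n=n^{-1/4}$. The assumptions hold with $K=C=\tau_1=\tau_2=1$ and $L_1=L_2=2$. In (A.1) we have $V=0$ and $U=(I-a_n\boldsymbol\Delta_n\boldsymbol\Delta_n^{\mathrm T})(\mathbf p_n-\mathbf p^*)$. Therefore

$$
e_{n+1}^2\ge\Big(1-\frac2n+\frac d{n^2}\Big)e_n^2\ge\frac{d-1}{n^2}\,e_n^2.
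$$

For $d=4N^2+1$, this gives $e_{N+1}^2\ge4^N$. Any valid constants in (4) must then be at least $2^{\sqrt{d-1}}$.

## 6. Conclusion

The MSE bound for the SPSA pricing policy follows from a three-term decomposition of the update and the eventual monotonicity of one normalized sequence. Assumptions A1–A3 give the one-step inequality. Assumption A4 is used only to show that the normalized sequence stops increasing. The non-stationary and finite-inventory extensions of Yang et al. (2024) concern different algorithms and are not treated here.

## Appendix A. Proof of Theorem 1

**One stage.** Fix $n$ with $e_n<\infty$, and omit the subscript from $\mathbf p_n,\boldsymbol\Delta_n,a_n,c_n,\eta_n$. Let $\phi(t)=f(\mathbf p+tc\boldsymbol\Delta)$. The spectral norm of a symmetric matrix is at most its largest absolute row sum, so A1(c) and A3 give $|\phi''(t)|\le L_2B_1c^2$ for $0<|t|<1$. By Taylor's theorem,¹

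$$
\frac{\phi(1)-\phi(-1)}{2c}=\boldsymbol\Delta^{\mathrm T}\nabla f(\mathbf p)+r,\qquad|r|\le\tfrac12L_2B_1c.
$$

The update (1) therefore reads

$$
\mathbf p_{n+1}-\mathbf p^*=
\underbrace{\mathbf p-\mathbf p^*+a\boldsymbol\Delta^{-1}\boldsymbol\Delta^{\mathrm T}\nabla f(\mathbf p)}_{U}
+\underbrace{ar\boldsymbol\Delta^{-1}}_{V}
+\underbrace{\frac{a\eta}{2c}\boldsymbol\Delta^{-1}}_{W}.\tag{A.1}
$$

By A3, $\boldsymbol\Delta$ is independent of $\mathbf p$. Also $\mathsf E[\boldsymbol\Delta^{-1}\boldsymbol\Delta^{\mathrm T}]=I$, because $\mathsf E[\Delta_j/\Delta_i]=\mathsf E[\Delta_j]\,\mathsf E[1/\Delta_i]=0$ for distinct components $i,j$. Put $\lambda=LB_2\sqrt{B_1}>K$. Then A1(a), A1(b), A2, A3 and (2) give

$$
\begin{aligned}
\|U\|_{L^2}^2&\le e_n^2+2a\,\mathsf E\big[(\mathbf p-\mathbf p^*)^{\mathrm T}\nabla f(\mathbf p)\big]+a^2B_1B_2^2\,\mathsf E\|\nabla f(\mathbf p)\|^2\le(1-2Ka+\lambda^2a^2)\,e_n^2,\\
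\|V\|_{L^2}&\le\tfrac12aL_2B_1B_2c\le\varepsilon a\sqrt{w_n},\\
\|W\|_{L^2}^2&\le a^2\sigma^2B_2^2/(4c^2)\le\varepsilon a\,w_n.
\end{aligned}
$$

The vector $U+V$ is a function of $(\mathbf p,\boldsymbol\Delta)$, and $\mathsf E[W\mid\mathbf p,\boldsymbol\Delta]=0$, so the two are orthogonal in $L^2$. Pythagoras' theorem and the triangle inequality yield

$$
e_{n+1}^2=\|U+V\|_{L^2}^2+\|W\|_{L^2}^2\le q(a_n)\max\{e_n^2,w_n\},\tag{A.2}
$$

where

$$
q(a)=\Big(\sqrt{1-2Ka+\lambda^2a^2}+\varepsilon a\Big)^2+\varepsilon a.
$$

Since $e_1$ is finite, every $e_n$ is finite and (A.2) holds for all $n\ge1$.

**All stages.** Set $w_0=w_1$, and define

$$
u_n=\max\{1,e_{n+1}^2/w_n\}\quad(n\ge0),\qquad\rho_n=\max\{1,w_{n-1}/w_n\}\quad(n\ge1).
$$

Both $e_n^2$ and $w_n$ are at most $\rho_nu_{n-1}w_n$. Hence (A.2) gives

$$
u_n\le\max\{1,\rho_nq(a_n)\}\,u_{n-1}.\tag{A.3}
$$

By A4(a) and A4(b), $\rho_n\le1+Ca_n$ for large $n$. As $a\to0$,

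$$
(1+Ca)\,q(a)=1+(C-2K+3\varepsilon)a+O(a^2)=1-\varepsilon a+O(a^2).
$$

Since $a_n\to0$, we have $\rho_nq(a_n)\le1$ for all large $n$. Thus $u_n$ is eventually nonincreasing, and (A.3) gives

$$
u_n\le M:=\max\Big\{1,\frac{e_1^2}{w_1}\Big\}\prod_{k\ge1}\max\{1,\rho_kq(a_k)\},\tag{A.4}
$$

where only finitely many factors differ from one. This proves (3). To obtain (4), substitute $c_n^2\le\tau_1a_n/c_n^2$ or $a_n/c_n^2\le c_n^2/\tau_2$ into (2). ∎

¹ If the null set in A1(c) is allowed to depend on $t$, the same remainder bound holds. By Fubini's theorem, almost surely the bound on $\phi''$ holds for almost every $t$. A function that is differentiable at every point of a compact interval, with integrable derivative, satisfies the fundamental theorem of calculus (Rudin, 1987, Theorem 7.21). Applied to $\phi'$, this gives $|\phi'(t)-\phi'(0)|\le L_2B_1c^2|t|$. Integrating over $[-1,1]$ gives the bound on $r$.

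## Appendix B. Proof of Proposition 1

Integrating A1(b) along the segment from $\mathbf p^*$ to $\mathbf p$ gives

$$
0\le f^*-f(\mathbf p)\le\tfrac12L_1\|\mathbf p-\mathbf p^*\|^2.
$$

By the parallelogram identity, the two prices $\mathbf p_n\pm c_n\boldsymbol\Delta_n$ together lose at most $L_1(e_n^2+B_1c_n^2)$ in expectation. Losses are nonnegative, and the first $\lceil T/2\rceil$ stages cover all $T$ periods. Sum over these stages and use $e_n^2\le Mw_{n-1}$ for $n\ge2$. ∎

## Appendix C. Proof of Corollary 1

Both $a_n/c_n^2$ and $c_n^2$ are constant multiples of $n^{-1/2}$. Hence A4(a) and A4(b) both reduce to

$$
\sqrt{1+1/n}\le1+\frac{C\alpha}{n+1}.
$$

The left side is at most $1+1/(2n)$ and $C\alpha>1/2$, so this holds for all large $n$. Proposition 1 applies with $w_n=w_1/\sqrt n$ and $c_n^2=\gamma^2/\sqrt n$. The result follows from $\sum_{n\le T}n^{-1/2}\le2\sqrt T$. ∎
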